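\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newenvironment{pf}[1][Proof]{\par\smallskip{\em #1:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ex}{\mathrm{e}}

\title{A Gage-Hamilton-Grayson Theorem for the Menger-Melnikov Flow of Finely Sampled Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean curve shortening keeps a closed embedded curve embedded, makes it convex, and shrinks it to a circular point. A direct analogue for a ring of mobile robots is the Menger-Melnikov flow, in which each vertex of a polygon moves with the curvature vector of the circle through itself and its two neighbors. We prove all three conclusions for this flow, up to the time of collapse, for every simple polygon whose sides have length at most $\varepsilon r/\log(L/r)$. Here $L$ is the perimeter, $r$ is the thickness (a polygonal version of the reach), and $\varepsilon$ is a small absolute constant. The ratios of the side lengths are unrestricted. The result can fail when the sides are a constant multiple of $r$, so the condition is sharp up to the logarithm and the constant. We also give a polygon expanding flow under which every strictly convex polygon stays strictly convex and tends in shape to a polygon inscribed in a circle.
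\end{abstract}

\section{Introduction}
In the \emph{rendezvous problem}, a group of robots must meet at a point although each senses only a few of the others. Smith, Broucke, and Francis \cite{SBF} asked for more: the formation should become better organized as the robots approach one another. They regarded the robots as the vertices $z_1,\ldots,z_n$ of a polygon and looked for a local control law that imitates \emph{Euclidean curve shortening},
\begin{equation}
\label{eq:csf}
\frac{\partial\mathbf{x}}{\partial t}=k\mathbf{N}.
\end{equation}
By the Gage-Hamilton-Grayson Theorem \cite{GH,Grayson}, a smooth embedded closed curve moving by \eqref{eq:csf} stays embedded, becomes convex, and shrinks to a circular point.

Several polygon shortening flows have been studied. The linear scheme of \cite{BSS,SBF,CG} preserves convexity, but its limiting shapes are elliptical and it can make a simple polygon cross itself. Another discretization is given in \cite{NSW}. For a family of nonlinear flows, Glickenstein and Liang \cite{GL} prove that triangles become equilateral and that regular $n$-gons with $n\geq5$ are locally stable. They list a polygonal version of the Gage-Hamilton-Grayson Theorem as an open problem. Numerical analysis provides error estimates for many polygonal schemes, from \cite{Dziuk,EF} to the recent papers \cite{Li,Rao}. These estimates compare the polygon with a fixed solution of \eqref{eq:csf} on a closed interval where that solution is smooth. Their constants depend on the solution, and they do not reach the time of collapse.

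This paper studies the \emph{Menger-Melnikov flow}
\begin{equation}
\label{eq:mm}
\dot z_i=\frac{O_i-z_i}{R_i^2},\quad i=1,\ldots,n,
\end{equation}
where $O_i$ and $R_i$ are the center and radius of the circle through $z_{i-1},z_i,z_{i+1}$, and $\dot z_i=0$ if these points are collinear. The flow goes back to Bruckstein, Sapiro, and Shaked \cite{BSS}. Jecko and L\'eger \cite{JL} studied its collapse in finite time and proved that most quadrilaterals become circular. It is the first candidate considered in \cite{SBF}, where it is set aside, in part because so little could be proved about it. To our knowledge, no analogue of Grayson's theorem has been obtained for it with more than four vertices.

Our contributions are as follows. Suppose that the sides of a simple polygon are shorter than its thickness by a large constant times a logarithmic factor. We show that under \eqref{eq:mm}: 1) the polygon stays simple, so the robots do not collide before they rendezvous, 2) it becomes strictly convex, and 3) it shrinks to a circular point in finite time. The polygon may wind in any way, and its vertices may be spaced arbitrarily unevenly. An example shows that a bound on the sides in terms of the thickness is necessary. Finally, \cite{SBF} closes by asking for a polygon \emph{expanding} flow for deployment. We give one that works for every strictly convex polygon, with no condition on the sides.

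The proof builds on the comparison of chords with arcs introduced by Huisken \cite{Huisken} and sharpened by Andrews and Bryan \cite{AB}, whose comparison function we use. Their pointwise maximum principle is not available for polygons, because two strands with different spacings need not avoid each other. We replace it by an integral estimate. After an integration by parts, the discretization error becomes quadratic in the curvature and is absorbed by the shrinking of the sides.

\section{Polygon shortening}

\subsection{Notation for an $n$-gon}
We work in $\mathbb{C}$, with $j=\sqrt{-1}$, $\langle u,v\rangle=\Re\{\bar uv\}$, and $u\times v=\Im\{\bar uv\}$. Indices are taken modulo $n$. Write $z_{i+1}-z_i=\ell_iT_i$ with $\ell_i>0$ and $T_i=\ex^{j\phi_i}$. The directions $\phi_i$, $i\in\mathbb{Z}$, are chosen so that the \emph{turning angles} $\theta_i=\phi_i-\phi_{i-1}$ lie in $(-\pi,\pi)$. Simple polygons are numbered counterclockwise, so that $\sum_i\theta_i=2\pi$. We denote the signed area by $A$, and set
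\[
m_i=\tfrac12(\ell_{i-1}+\ell_i),\qquad L=\sum_i\ell_i=\sum_im_i,\qquad h=\max_i\ell_i .
\]

The oriented circle or line through $z_{i-1},z_i,z_{i+1}$ has signed curvature and unit tangent at $z_i$ given by
\[
k_i=\frac{2\,T_{i-1}\times T_i}{|z_{i+1}-z_{i-1}|},\qquad
\tau_i=\frac{\ell_iT_{i-1}+\ell_{i-1}T_i}{|z_{i+1}-z_{i-1}|}.
\]
Thus \eqref{eq:mm} reads $\dot z_i=jk_i\tau_i$, and it is smooth wherever every three consecutive vertices are distinct. Define $a_i,b_i\in(-\pi,\pi)$ by $\tau_i=T_i\ex^{-ja_i}$ and $\tau_{i+1}=T_i\ex^{jb_i}$. Then $b_{i-1}$ and $a_i$ have the sign of $\theta_i$, and
\begin{equation}
\label{eq:ab}
\theta_i=b_{i-1}+a_i,\qquad \sin a_i=\tfrac12k_i\ell_i,\qquad \sin b_i=\tfrac12k_{i+1}\ell_i .
\end{equation}
In particular $|k_i|m_i\leq|\theta_i|$. If $k_ik_{i+1}\neq0$, the formula $O_i=z_i+j\tau_i/k_i$ gives
\begin{equation}
\label{eq:centers}
O_{i+1}-O_i=\tfrac12 jT_i\ell_i(\cot b_i-\cot a_i).
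\end{equation}

We parameterize the polygon by $\gamma(i+u)=(1-u)z_i+uz_{i+1}$, $0\leq u\leq1$, and denote arc length by $s$. Time derivatives are taken at a fixed parameter value. We also put
\[
\kappa_i=\sqrt{\frac{k_i^2+k_{i+1}^2}{2}},\qquad q_i=\frac{k_{i+1}-k_i}{\ell_i},\qquad \Delta k_i=\frac{q_i-q_{i-1}}{m_i}.
\]
The quantities $T$, $\phi$, and $\kappa$ are regarded as functions on the polygon that are constant on each side. Unless stated otherwise, the positive constants $c$, $C$, and those implied by $O(\cdot)$ are absolute.

\subsection{Shortening by Menger-Melnikov curvature}
\begin{defn}
A simple polygon is \emph{$r$-thick} if (i) $|\theta_i|\leq m_i/r$ for all $i$, and (ii) any two of its points whose distance along the polygon is at least $r$ are at distance at least $r/2$ in the plane.
\end{defn}

Every simple polygon is $r$-thick for small $r$, and (i) implies $L\geq2\pi r$. The main result is the following.

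\begin{theorem}
\label{thm:main}
There is an absolute constant $\varepsilon>0$ with the following property. Suppose that a simple $n$-gon is $r$-thick and satisfies
\begin{equation}
\label{eq:mesh}
h\leq\frac{\varepsilon r}{\log(L/r)} .
\end{equation}
Then its evolution under \eqref{eq:mm} exists on a finite interval $[0,t_*)$, and:
\begin{enumerate}
\item the polygon is simple for all $t\in[0,t_*)$, and its perimeter decreases strictly to zero;
\item the polygon is strictly convex from some time on;
\item there are a point $z_*$ and distinct points $\zeta_1,\ldots,\zeta_n$, in cyclic order on the unit circle, such that
\[
\lim_{t\uparrow t_*}\frac{z_i(t)-z_*}{\sqrt{2(t_*-t)}}=\zeta_i,\quad i=1,\ldots,n.
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:simple} and \ref{sec:round}. We first record an elementary estimate, and apply the theorem to robots placed on a curve.

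\begin{lemma}
\label{lem:arc}
Suppose that $|\theta_i|\leq Km_i$ for all $i$. Along an arc of length $\ell$ the direction $\phi$ varies by at most $K(\ell+h)$, and the endpoints of the arc are at distance at least $\ell-K^2\ell(\ell+h)^2/8$.
\end{lemma}
\begin{pf}
The sum of the $m_i$ over the vertices of the arc is at most $\ell+h$. For the second claim, project onto the direction in the middle of the range of $\phi$, and use $\cos u\geq1-u^2/2$.
\end{pf}

The \emph{reach} of a $C^2$ simple closed curve $\Gamma$ is the largest $R$ such that every point at distance less than $R$ from $\Gamma$ has a unique nearest point on $\Gamma$. It is positive, and the curvature of $\Gamma$ is at most $1/R$ in absolute value. Two points of $\Gamma$ at distance $d<2R$ are joined in $\Gamma$ by an arc of length at most $2R\arcsin(d/2R)$ \cite{BLW}.

\begin{corollary}
Let $\Gamma$ be a $C^2$ simple closed curve of reach $R$ and length $\Lambda R$. Place robots in order along $\Gamma$, with gaps of arc length at most $\varepsilon R/(6\log\Lambda)$. Then the conclusions of Theorem \ref{thm:main} hold. In particular, $O(\Lambda\log\Lambda)$ robots suffice.
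\end{corollary}
\begin{pf}
We have $\Lambda\geq2\pi$, and we may assume that $\varepsilon$ is so small that the gaps are at most $R/20$. Each side is parallel to a tangent of its arc and has at least $0.99$ times the length of that arc. Hence $|\theta_i|\leq3m_i/R$.

If two points of the polygon are within $R/6$ of each other, the nearer endpoints of their sides are within $R/6+R/20$. The distance between the two points along the polygon is therefore at most $1.01(R/6+R/20)+R/20<R/3$. Together with Lemma \ref{lem:arc}, this shows that the polygon is simple and $(R/3)$-thick. Since $\log(3\Lambda)\leq2\log\Lambda$, condition \eqref{eq:mesh} holds.
\end{pf}

\subsection{Evolution equations}
None of the following estimates involves a ratio of side lengths.

\begin{lemma}
\label{lem:evol}
Suppose that, at some time, a solution of \eqref{eq:mm} has $\sum_i\theta_i=2\pi$, $|\theta_i|\leq1$, and $|k_i|\leq K$. Then at that time:
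\begin{itemize}
\item[(i)] $\theta_i=k_im_i(1+O(K^2m_i^2))$, and $|a_i|+|b_i|\leq(1+CK^2h^2)\kappa_i\ell_i$;
\item[(ii)] $\dot\ell_i=-\kappa_i^2\ell_i$, and $-\dot L=\sum_im_ik_i^2\geq4\pi^2(1-CK^2h^2)/L$;
\item[(iii)] $\dot\phi_i=(1+O(K^2\ell_i^2))q_i$;
\item[(iv)] $\dot k_i=\Delta k_i+k_i^3+O(K^2hQ)$, where $Q=\max_i|q_i|$;
\item[(v)] both $-\dot A$ and $\sum_im_ik_i$ equal $2\pi+O(K^3h^2L)$;
\item[(vi)] $\dot\gamma=\partial_s\tau+e$, where $\tau$ is continuous and piecewise smooth, $|\tau-T|\leq Ch\kappa$, and $|e|\leq Ch\kappa^2$.
\end{itemize}
\end{lemma}
\begin{pf}
Since $|a_i|,|b_i|\leq1$, part (i) follows from \eqref{eq:ab}. Next,
\[
\dot z_{i+1}-\dot z_i=jT_i\left(k_{i+1}\ex^{jb_i}-k_i\ex^{-ja_i}\right).
\]
The component along $T_i$ gives $\dot\ell_i$. The rest of (ii) follows from (i) and the Cauchy-Schwarz inequality. The component along $jT_i$ gives $\ell_i\dot\phi_i=g(k_{i+1})-g(k_i)$, where $g(k)=k\sqrt{1-k^2\ell_i^2/4}$. Between $k_i$ and $k_{i+1}$ we have $g'=1+O(K^2\ell_i^2)$, which proves (iii).

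Differentiating \eqref{eq:ab} yields
\[
\dot\theta_i=\frac{\ell_{i-1}}{2\cos b_{i-1}}\left(\dot k_i-k_i\kappa_{i-1}^2\right)+\frac{\ell_i}{2\cos a_i}\left(\dot k_i-k_i\kappa_i^2\right).
\]
The two coefficients have sum $m_i(1+O(K^2m_i^2))$, and this sum lies between $m_i$ and $2m_i$. Both $\kappa_{i-1}^2$ and $\kappa_i^2$ equal $k_i^2+O(Km_iQ)$. By (iii), $\dot\theta_i=q_i-q_{i-1}+O(K^2m_i^2Q)$. Solving for $\dot k_i$ gives (iv).

The integral of $\dot\gamma$ over side $i$ is
\begin{equation}
\label{eq:sideint}
jT_i\left(\ex^{-ja_i}\sin a_i+\ex^{jb_i}\sin b_i\right).
\end{equation}
Taking normal components, $-\dot A=\frac12\sum_i(\sin2a_i+\sin2b_i)$. Also $\sum_im_ik_i=\sum_i(\sin a_i+\sin b_i)$ and $\sum_i(a_i+b_i)=2\pi$. This gives (v).

Finally, both \eqref{eq:sideint} and $\tau_{i+1}-\tau_i$ equal $jT_i(a_i+b_i)+O(\kappa_i^2\ell_i^2)$. On side $i$, let $e$ be the former minus the latter, divided by $\ell_i$, and let $\tau$ be the primitive of $\dot\gamma-e$ that starts at $\tau_i$. Then $\tau$ ends at $\tau_{i+1}$, so it is continuous. The bounds in (vi) follow from $|\dot\gamma|\leq\sqrt2\kappa_i$ and $\kappa_i\ell_i\leq2$.
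\end{pf}

\section{Simple stays simple}
\label{sec:simple}
In this section we follow the polygon of Theorem \ref{thm:main} until it is much smaller than its initial thickness. If $z(t)$ solves \eqref{eq:mm}, then so does $\mu z(t/\mu^2)$ for any $\mu>0$. We may therefore take $r=4$. The initial values $L_0$ and $h_0$ of $L$ and $h$ then satisfy
\begin{equation}
\label{eq:mesh4}
L_0\geq8\pi,\qquad h_0\log L_0\leq8\varepsilon .
\end{equation}
Let $\lambda>0$ be a small absolute constant, to be fixed in Section \ref{sec:round}, and put
\[
K=10^4/\lambda,\qquad \eta=\lambda^3 .
\]
The constant $\varepsilon$ is chosen last, small in terms of $\lambda$. In particular we assume $h_0\leq\eta$, so that $Kh_0$ is small.

For two points $x,y$ of the parameter circle, let $d=|\gamma(y)-\gamma(x)|$, and let $\ell\in[0,L)$ be the length of the arc running forward from $x$ to $y$. Define
\[
\xi=\frac{\pi\ell}{L},\qquad \psi=\frac L\pi\sin\xi,\qquad
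f=\arctan\psi-\eta\Big(1+\frac\lambda L\Big),\qquad Z=d-f .
\]
The function $Z$ is continuous and symmetric in $x,y$. Apart from the term in $\eta$, the function $f$ is that of \cite{AB}, taken at a fixed length scale.

We call $t_1\geq0$ \emph{admissible} if the solution exists on $[0,t_1]$ and satisfies there
\begin{equation}
\label{eq:H}
L\geq\lambda,\qquad |\theta_i|\leq Km_i\ \text{ for all } i,\qquad Z\geq0\ \text{ for all } x,y .
\end{equation}
At $t=0$ these inequalities are strict. To check the last one, suppose $\ell\leq L/2$. If $\ell\geq4$, then $d\geq2>\arctan\psi$. If $\ell\leq4$, then Lemma \ref{lem:arc} gives $d\geq\ell-\ell^3/64-h_0^2/16$, while $\arctan\psi\leq\arctan\ell\leq\ell-\ell^3/51$. Hence
\begin{equation}
\label{eq:Z0}
Z\geq\eta/2\quad\text{at } t=0 .
\end{equation}

Up to an admissible time, Lemma \ref{lem:evol} applies and gives
\begin{equation}
\label{eq:time}
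h\leq h_0,\qquad -\dot L\geq1/L,\qquad t_1\leq L_0^2 .
\end{equation}
We also have
\begin{equation}
\label{eq:dlow}
d\geq\min\{\eta,\psi/2\}.
\end{equation}
Indeed, if $\psi\geq4\eta$, then $d\geq\arctan\psi-2\eta\geq\eta$. Otherwise the shorter arc has length between $\psi$ and $2\pi\eta$, and Lemma \ref{lem:arc} applies.

\begin{theorem}
\label{thm:simple}
If $\lambda$ is small enough, and $\varepsilon$ is small enough in terms of $\lambda$, there is an admissible time $t_1$ with $L(t_1)=\lambda$. The polygon is simple on $[0,t_1]$.
\end{theorem}

The proof uses two lemmas. The first controls the angles by a discrete form of the modulus of continuity method (see Andrews and Clutterbuck \cite{AC}).

\begin{lemma}
\label{lem:angles}
If $t_1$ is admissible, then $|\theta_i|<Km_i$ on $[0,t_1]$ for all $i$.
\end{lemma}
\begin{pf}
Let $\rho=1/(10K)$. We first show that $\phi$ varies by less than $1/50$ on any arc of length $\rho$. Let $w$ be the unit vector along the chord of the arc. Since $Z\geq0$ and $L\geq\lambda$,
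\[
\frac1\rho\int|T-w|^2ds=\frac{2(\rho-d)}{\rho}
\leq\frac2\rho\Big(\frac{\pi^2\rho^3}{6L^2}+\frac{\rho^3}{3}+2\eta\Big)
\leq\frac{4\rho^2}{\lambda^2}+\frac{4\eta}{\rho}<10^{-9}
\]
for small $\lambda$. If $|T-w|\geq1/200$ at some point, then by Lemma \ref{lem:arc} we have $|T-w|\geq1/400$ on a subarc of length $\rho/100$. This contradicts the bound above. Hence $|T-w|<1/200$ throughout the arc, and the assertion follows.

For $i<l$, let $s_{il}=m_{i+1}+\cdots+m_l$ be the arc length between the midpoints of sides $i$ and $l$. Put $\omega(s)=Ks-5K^2s^2$. We claim that
\begin{equation}
\label{eq:modulus}
|\phi_l-\phi_i|<\omega(s_{il})\quad\text{whenever } s_{il}\leq\rho .
\end{equation}
The case $l=i+1$ proves the lemma. The claim holds at $t=0$, because $\omega(s)\geq Ks/2>s/4$ on $(0,\rho]$. It holds at all times when $\rho/2\leq s_{il}\leq\rho$, because then $\omega(s_{il})\geq3/80>1/50$.

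Suppose by way of contradiction that \eqref{eq:modulus} fails, and consider the first time at which it does. At this time the weak inequality holds for all the pairs in \eqref{eq:modulus}, with equality for a pair $(i,l)$ having $s:=s_{il}<\rho/2$. Assume that $\phi_l-\phi_i=\omega(s)$; the other sign is symmetric. Then
\begin{equation}
\label{eq:touch}
\dot\phi_l-\dot\phi_i-\omega'(s)\dot s\geq0 .
\end{equation}
The weak inequalities for $(i,l+1)$ and $(i,l-1)$, the second being trivial if $l=i+1$, give
\[
\frac{\theta_{l+1}}{m_{l+1}}\leq\omega'(s)-5K^2m_{l+1},\qquad
\frac{\theta_l}{m_l}\geq\omega'(s)+5K^2m_l .
\]
By Lemma \ref{lem:evol}(i), $\theta_l/m_l=k_l+O(K^3m_l^2)$, and similarly for $l+1$. Since $Kh$ is small,
\[
k_{l+1}-k_l\leq-4K^2(m_l+m_{l+1})\leq-4K^2\ell_l .
\]
Thus $\dot\phi_l\leq-3K^2$ by Lemma \ref{lem:evol}(iii). In the same way, the pairs $(i\pm1,l)$ give $\dot\phi_i\geq3K^2$. But $|\omega'(s)\dot s|\leq K^3s\leq K^2/10$, which contradicts \eqref{eq:touch}.
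\end{pf}

The second lemma is the main step. Like the pinching estimates for mean curvature flow in \cite{Huisken84}, it obtains a pointwise bound from the integral of a high power. Here the integral is over pairs of points.

\begin{lemma}
\label{lem:chord}
If $\varepsilon$ is small enough in terms of $\lambda$ and $t_1$ is admissible, then $Z>0$ on $[0,t_1]$.
\end{lemma}
\begin{pf}
In this proof, constants may depend on $\lambda$ but on nothing else. Let $\delta>0$ be small in terms of $\lambda$, put $\nu=\delta^2$, and assume $h_0\leq\nu$. At a fixed time, let $U$ be the set of pairs $(x,y)$ with $Z<2\nu$. We write $\partial_x,\partial_y$ for arc length derivatives. A prime on $f$ denotes $\partial/\partial\ell$ at fixed $L$. With $G=1/(1+\psi^2)$,
\[
f'=G\cos\xi,\qquad f''=-2\psi G^2\cos^2\xi-\frac{\pi G}{L}\sin\xi .
\]

\emph{Step 1: Pairs in $U$ are almost critical.}
We may assume $2\nu\leq\eta/2$. On $U$ we then have $\psi\geq\eta/2$, and so $d\geq\eta/4$ by \eqref{eq:dlow}. Put $w=(\gamma(y)-\gamma(x))/d$. Away from the vertices, write $T(x)=w\ex^{-j\alpha}$ and $T(y)=w\ex^{j\beta}$ with $\alpha,\beta\in(-\pi,\pi]$. Then
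\[
\partial_xZ=f'-\cos\alpha,\qquad \partial_yZ=\cos\beta-f' .
\]
Moving $y$ through a distance at most $\delta$ changes $\partial_yZ$ by at most $C\delta$. This follows from Lemma \ref{lem:arc} and the bounds $d\geq c$, $|f''|\leq C$. A move of length $\delta$ in the appropriate direction therefore lowers $Z$ by at least $\delta(|\partial_yZ|-C\delta)$. Since $Z\geq0$ everywhere, we get $|\partial_yZ|\leq C\delta$ on $U$, and likewise $|\partial_xZ|\leq C\delta$.

Let $\chi=\arccos f'$. As $|f'|\leq1-c$ on $U$, it follows that
\begin{equation}
\label{eq:alphabeta}
|\alpha|=\chi+O(\delta),\qquad |\beta|=\chi+O(\delta),\qquad |\sin\alpha|,\,|\sin\beta|\geq c .
\end{equation}
At a vertex $T$ jumps by at most $Kh$. Hence $\sigma=\operatorname{sign}(\alpha\beta)$ extends to a locally constant function on $U$. Define
\[
D=\partial_y-\sigma\partial_x,\qquad v=T(y)+\sigma T(x),\qquad v^\perp=\langle jw,v\rangle=\sin\beta-\sigma\sin\alpha .
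\]
Then
\[
D\ell=1+\sigma,\qquad Dw=\frac{v^\perp}{d}\,jw,\qquad DZ=\cos\beta+\sigma\cos\alpha-(1+\sigma)f' .
\]
By the choice of $\sigma$,
\[
|v^\perp|=\frac{|\cos\beta-\cos\alpha|\,|\cos\beta+\cos\alpha|}{|\sin\alpha|+|\sin\beta|}.
\]
If $\sigma=-1$, the first factor in the numerator is $|DZ|$. If $\sigma=1$, it is at most $C\delta$, and the second factor is $|DZ+2f'|$. Since $f'^2\leq G^2\leq G/\psi$, in both cases
\begin{equation}
\label{eq:vperp}
(v^\perp)^2\leq C(DZ)^2+C\delta^2(1+\sigma)G/\psi .
\end{equation}

\emph{Step 2: The comparison function.} We show that, on $U$,
\begin{equation}
\label{eq:profile}
-\dot f+(1+\sigma)^2f''\geq c(1+\sigma)G/\psi .
\end{equation}
This is the computation of \cite{AB}, with a remainder retained. We have
\[
-\dot f=-G\dot\ell\cos\xi-\frac{G\dot L}{\pi}(\sin\xi-\xi\cos\xi)-\frac{\eta\lambda\dot L}{L^2}.
\]
Exchanging $x$ and $y$ changes neither $\sigma$ nor \eqref{eq:profile}, so we may assume $\xi\leq\pi/2$. All three terms are then nonnegative, which settles the case $\sigma=-1$.

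Let $\sigma=1$. The change in $\phi$ from $x$ to $y$ equals $\alpha+\beta$ modulo $2\pi$. Since $\chi\leq\pi/2$, its absolute value is at least $2\chi-C\delta$ by \eqref{eq:alphabeta}. By Lemma \ref{lem:evol}(i), its absolute value is at most $(1+Ch)\int_x^y\kappa\,ds+2Kh$. The Cauchy-Schwarz inequality and Lemma \ref{lem:evol}(ii) now give
\[
-\dot\ell=\int_x^y\kappa^2ds\geq\frac{4\chi^2-C\delta}{\ell},\qquad -\dot L\geq\frac{4\pi^2-C\delta}{L}.
\]
Using $\psi\leq\ell\leq L$ and $\pi\xi/L=\xi^2/\ell$, we obtain
\[
-\dot f+4f''\geq\frac{4G\cos\xi}{\ell}(\chi^2-\xi^2)-8\psi G^2\cos^2\xi+\frac{\eta\lambda}{L^3}-C\delta\frac G\psi .
\]
At the point $\cos u$, $0<u\leq\pi/2$, the function $\arccos^2$ has first derivative $-2u/\sin u$ and second derivative $2(\sin u-u\cos u)/\sin^3u\geq2/3$. Since $\cos\chi-\cos\xi=-\psi^2G\cos\xi$ and $\xi/\sin\xi=\ell/\psi$, Taylor's theorem gives
\[
\chi^2-\xi^2\geq2\ell\psi G\cos\xi+\tfrac13\psi^4G^2\cos^2\xi .
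\]
Therefore
\[
-\dot f+4f''\geq\frac{4G}{3\ell}(\psi^2G)^2\cos^3\xi+\frac{\eta\lambda}{L^3}-C\delta\frac G\psi .
\]
If $\xi\leq\pi/3$, the first term is at least $cG/\psi$, because $\psi\geq\eta/2$ and $\ell\leq\pi\psi/2$. If $\xi\geq\pi/3$, the second term is at least $cG/\psi$, because $G/\psi\leq\psi^{-3}\leq64L^{-3}$. For small $\delta$ this proves \eqref{eq:profile}.

\emph{Step 3: An inequality in divergence form.} Take $\tau$ and $e$ from Lemma \ref{lem:evol}(vi), and put
\[
\tilde v=\tau(y)+\sigma\tau(x),\qquad X=\langle w,\tilde v\rangle-(1+\sigma)f',\qquad J=\kappa(x)^2+\kappa(y)^2 .
\]
Unlike $DZ$, the function $X$ has no jumps at the vertices. It is locally Lipschitz on $U$, and
\begin{equation}
\label{eq:X}
|X-DZ|^2\leq|\tilde v-v|^2\leq Ch^2J .
\end{equation}
We have $\dot Z=\langle w,\dot\gamma(y)-\dot\gamma(x)\rangle-\dot f$ and $D\tilde v=\partial_s\tau(y)-\partial_s\tau(x)$. Hence, almost everywhere on $U$,
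\[
\dot Z=DX-\frac{v^\perp\langle jw,\tilde v\rangle}{d}+(1+\sigma)^2f''-\dot f+\langle w,e(y)-e(x)\rangle .
\]
The second term is at least $-C(v^\perp)^2-Ch^2J$, and the last is at least $-ChJ$. For small $\delta$, the right side of \eqref{eq:profile} absorbs the contribution of the last term of \eqref{eq:vperp}. Thus
\begin{equation}
\label{eq:div}
\dot Z\geq DX-C(DZ)^2-ChJ .
\end{equation}

\emph{Step 4: Integration.} Let $p\geq4$, and put
\[
u=\max\{1-Z/\nu,\,0\}\in[0,1],\qquad \Psi(Z)=u^p,\qquad E(t)=\iint\Psi(Z)\,ds_x\,ds_y .
\]
By \eqref{eq:Z0}, $E(0)=0$. By Lemma \ref{lem:evol}(ii), $\dot E=\iint(\Psi'\dot Z-J\Psi)$. The function $\Psi'(Z)X$ is Lipschitz with compact support in $U$, and $D$ has locally constant coefficients there. We can therefore integrate by parts, and \eqref{eq:X} gives
\[
\iint\Psi'\,DX=-\iint\Psi''\,X\,DZ\leq\iint\Psi''\Big(Ch^2J-\tfrac12(DZ)^2\Big).
\]
Since $\Psi'\leq0$, it follows from \eqref{eq:div} that
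\begin{equation}
\label{eq:Edot}
\dot E\leq\iint\Big(C|\Psi'|-\tfrac12\Psi''\Big)(DZ)^2+\iint J\Big(Ch^2\Psi''+Ch|\Psi'|-\Psi\Big).
\end{equation}
Now $|\Psi'|\leq\nu\Psi''$, so the first integral is nonpositive for small $\delta$. This is the last condition on $\delta$, which we now fix.

Choose $p$ to be the least integer with $2^p>32K^2L_0^4/\nu^2$. Then $4\leq p\leq C\log L_0$. By \eqref{eq:mesh4}, we can make $h_0p/\nu$ as small as we like by choosing $\varepsilon$ small in terms of $\lambda$. The second bracket in \eqref{eq:Edot} is then at most
\[
u^{p-2}\left(\tfrac1{16}-u^2\right)\leq4^{-p}.
\]
Using $J\leq2K^2$ and \eqref{eq:time}, we conclude that $E\leq2K^2L_0^4\,4^{-p}$ on $[0,t_1]$.

On the other hand, $Z$ is $2$-Lipschitz in each arc length variable. If $Z$ vanished at some pair, we would have $Z\leq\nu/2$ on a square of side $\nu/4$, and so $E\geq2^{-p}\nu^2/16$. This contradicts the choice of $p$.
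\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:simple}]
Let $t_1$ be the supremum of the admissible times. It is finite by \eqref{eq:time}. On $[0,t_1)$ we have $|\dot z_i|\leq K$, $\ell_i\geq\ell_i(0)\ex^{-K^2t_1}$, and $|\theta_i|\leq Kh_0$. The solution thus stays in a compact subset of the domain of \eqref{eq:mm} and extends past $t_1$. By continuity $t_1$ is admissible. By Lemmas \ref{lem:angles} and \ref{lem:chord}, the last two inequalities in \eqref{eq:H} are strict at $t_1$. Hence $L(t_1)=\lambda$. Simplicity follows from \eqref{eq:dlow}.
\end{pf}

\section{Simple becomes circular}
\label{sec:round}
The estimate $Z\geq0$ contains the additive error $\eta$, so it cannot follow the polygon all the way to a point. We will show that at time $t_1$ the curvature is almost constant, and then prove a stability theorem that is uniform in $n$ and in the spacing. Define
\[
\bar k=\frac1L\sum_im_ik_i,\quad V=\sum_im_i(k_i-\bar k)^2,\quad W=\sum_i\ell_iq_i^2,\quad Y=\sum_im_i(\Delta k_i)^2 .
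\]
Summation by parts gives $W=-\sum_im_i(k_i-\bar k)\Delta k_i$. Also $\sum_i\ell_iq_i=0$, so $\min_iq_i\leq0\leq\max_iq_i$. The Cauchy-Schwarz inequality then gives
\begin{equation}
\label{eq:VWY}
W^2\leq VY,\qquad \max_ik_i-\min_ik_i\leq\sqrt{LW},\qquad Q\leq\sum_im_i|\Delta k_i|\leq\sqrt{LY}.
\end{equation}

\begin{lemma}
\label{lem:W}
Under the hypotheses of Lemma \ref{lem:evol}, with $K$ any bound on the $|k_i|$,
\[
\dot W\leq-(2-CK^2hL)Y+7K^2W .
\]
\end{lemma}
\begin{pf}
We have $\dot W=2\sum_iq_i(\dot k_{i+1}-\dot k_i)+\sum_i\kappa_i^2\ell_iq_i^2$, and the last sum is at most $K^2W$. Substitute Lemma \ref{lem:evol}(iv) in the first sum. The cubic terms contribute at most $6K^2W$. After summation by parts, the other terms contribute $-2\sum_im_i\Delta k_i\,(\Delta k_i+O(K^2hQ))$. Now use \eqref{eq:VWY}.
\end{pf}

\begin{lemma}
\label{lem:entry}
At the time $t_1$ of Theorem \ref{thm:simple} we have $L^3W\leq C\lambda^2$, where $C$ does not depend on $\lambda$.
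\end{lemma}
\begin{pf}
Let $t_0$ be the time at which $L=2\lambda$. On $[t_0,t_1]$ we have $KL\leq C$ and $Kh\leq C\lambda^2$. Since $1/L\leq-\dot L\leq K^2L$, we also have $c\lambda^2\leq t_1-t_0\leq C\lambda^2$.

We first estimate the area at $t_0$. Rescale the polygon to have perimeter $2\pi$, and expand it in arc length as $\gamma(s)=\sum_l\gamma_l\ex^{jls}$. Then $\sum_ll^2|\gamma_l|^2=1$. From $Z\geq0$ we get $|\gamma(s+\pi)-\gamma(s)|\geq2-C\lambda^2$, and hence $\sum_{l\text{ odd}}|\gamma_l|^2\geq1-C\lambda^2$. Subtracting gives $\sum_{|l|\geq2}l^2|\gamma_l|^2\leq C\lambda^2$. The coefficient of $\ex^{2js}$ in $|\partial_s\gamma|^2\equiv1$ vanishes, so $|\gamma_1\gamma_{-1}|\leq C\lambda$. The area $\pi\sum_ll|\gamma_l|^2$ is therefore $\pm\pi+O(\lambda^2)$. The sign is positive because the polygon is simple and counterclockwise. In the original scale,
\[
L^2-4\pi A\leq C\lambda^4\quad\text{at } t_0 .
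\]
By Lemma \ref{lem:evol}(ii) and (v), on $[t_0,t_1]$,
\[
\frac{d}{dt}(L^2-4\pi A)=-2LV-2(\bar kL)^2-4\pi\dot A=-2LV+O(\lambda^2).
\]
The isoperimetric inequality at $t_1$ now gives $\int_{t_0}^{t_1}V\,dt\leq C\lambda^3$.

For small $\lambda$, Lemma \ref{lem:W} gives $\dot W\leq-Y+7K^2W$. By \eqref{eq:VWY}, $2(t-t_0)W\leq(t-t_0)^2Y+V$. Hence
\[
\frac{d}{dt}\left[(t-t_0)^2\ex^{-7K^2(t-t_0)}W\right]\leq V .
\]
Integrating over $[t_0,t_1]$, we find $W(t_1)\leq C/\lambda$.
\end{pf}

\begin{theorem}
\label{thm:stable}
There is an absolute constant $\varepsilon_1>0$ with the following property. If an $n$-gon satisfies
\[
\sum_i\theta_i=2\pi,\qquad |\theta_i|\leq1,\qquad L^3W\leq\varepsilon_1^2,\qquad h\leq\varepsilon_1L,
\]
then under \eqref{eq:mm} it is strictly convex at all times, its perimeter decreases strictly to zero at a finite time $t_*$, and conclusion 3) of Theorem \ref{thm:main} holds.
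\end{theorem}
\begin{pf}
Let $L_1$ be the initial perimeter, and put $k_*=2\pi/L$. We work on the maximal time interval on which
\begin{equation}
\label{eq:boot}
|\theta_i|\leq1,\qquad L^3W\leq4\varepsilon_1^2,\qquad h\leq2\varepsilon_1L .
\end{equation}
By \eqref{eq:VWY}, the $k_i$ differ by at most $2\varepsilon_1/L$. By \eqref{eq:ab}, $\theta_i$ lies between $k_im_i$ and $2k_im_i$. Since $\sum_i\theta_i=2\pi$, some $k_i$ is at least $\pi/L$ and some $k_i$ is at most $2\pi/L$. Thus $0<k_i\leq7/L$ for all $i$, and Lemma \ref{lem:evol} gives
\begin{equation}
\label{eq:nearly}
k_i=(1+O(\varepsilon_1))k_*,\qquad \theta_i=(1+O(\varepsilon_1))k_*m_i,\qquad -\dot L=(2\pi+O(\varepsilon_1))k_* .
\end{equation}
The turning angles are positive, are $O(\varepsilon_1)$, and sum to $2\pi$. The polygon is therefore strictly convex.

We next show that
\begin{equation}
\label{eq:gap}
Y\geq(4-C\varepsilon_1)k_*^2W .
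\end{equation}
By scaling we may assume $L=2\pi$. Then $T=\ex^{j(s+s_0)}+O(\varepsilon_1)$ for some $s_0$. By \eqref{eq:centers},
\[
O_{i+1}-O_i=jT_i\left(\sqrt{k_{i+1}^{-2}-\ell_i^2/4}-\sqrt{k_i^{-2}-\ell_i^2/4}\right)=-(1+O(\varepsilon_1))\,jT_i\ell_iq_i .
\]
These differences sum to zero. Let $g(s)$ be the piecewise linear function with values $k_i-\bar k$ at the vertices. Then
\[
\int g\,ds=0,\qquad \int g'^2ds=W,\qquad \Big|\int g'\ex^{js}ds\Big|\leq C\varepsilon_1\sqrt W .
\]
By Parseval's identity, $\int g^2ds\leq(\frac14+C\varepsilon_1^2)W$. Hence
\[
V=\int g^2ds+\frac16\sum_i\ell_i^3q_i^2\leq\left(\tfrac14+C\varepsilon_1^2\right)W,
\]
and \eqref{eq:gap} follows from $W^2\leq VY$.

Lemma \ref{lem:W} and \eqref{eq:gap} give $\dot W\leq-(1-C\varepsilon_1)k_*^2W\leq0$. Since $L$ also decreases,
\begin{equation}
\label{eq:osc}
L^3W\leq\varepsilon_1^2,\qquad \max_ik_i-\min_ik_i\leq\varepsilon_1/L_1 .
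\end{equation}
By \eqref{eq:nearly}, $\int k_*\,dt\leq CL_1$. By Lemma \ref{lem:evol}(ii),
\[
\Big|\frac{d}{dt}\log\frac{\ell_i}{L}\Big|\leq\max_lk_l^2-\min_lk_l^2\leq\frac{C\varepsilon_1k_*}{L_1}.
\]
Thus $\log(\ell_i/L)$ has total variation at most $C\varepsilon_1$. All the inequalities in \eqref{eq:boot} therefore hold with room to spare, and no side vanishes while $L>0$. The solution continues until $L=0$, and by \eqref{eq:nearly} this happens at a finite time $t_*$. Each ratio $\ell_i/L$ has a positive limit.

By \eqref{eq:osc} and Lemma \ref{lem:evol}(iii), $|\dot\phi_i|\leq C/(L_1\ell_i)$. This is at most a fixed multiple of $k_*$, so it is integrable and each $\phi_i$ converges. Consequently $\tau_i$ and $Lk_i$ converge. By \eqref{eq:nearly} and \eqref{eq:osc}, the $Lk_i$ have a common limit $k_\infty>0$. Then $\frac{d}{dt}L^2\to-2k_\infty^2$, and so $k_i\sqrt{2(t_*-t)}\to1$.

The speeds are integrable and $L\to0$, so the vertices have a common limit $z_*$. Integrating $\dot z_i=jk_i\tau_i$ from $t$ to $t_*$ gives conclusion 3), with $\zeta_i=-j\lim\tau_i$. These points are distinct and in cyclic order, because $\tau_{i+1}=\tau_i\ex^{j(a_i+b_i)}$ and the angles $a_i+b_i$ have positive limits with sum $2\pi$.
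\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Fix $\lambda\leq\varepsilon_1$ small enough for Theorem \ref{thm:simple} and Lemma \ref{lem:entry}, and such that the bound in that lemma is at most $\varepsilon_1^2$. Then fix $\varepsilon$ as in Theorem \ref{thm:simple}. Up to time $t_1$ the polygon is simple and its perimeter decreases strictly. At $t_1$ we have $h/L\leq\lambda^2\leq\varepsilon_1$, $|\theta_i|\leq Kh\leq1$, and $L^3W\leq\varepsilon_1^2$. Theorem \ref{thm:stable} applies from then on.
\end{pf}

\section{Convex expands to circular}
We now turn to deployment. A smooth convex curve with positive curvature that moves outward at speed $1/k$ becomes circular as it expands \cite{Urbas,CT}. With the Menger-Melnikov curvature in place of $k$, this law becomes
\begin{equation}
\label{eq:expand}
\dot z_i=z_i-O_i,\quad i=1,\ldots,n.
\end{equation}
The points $O_i$ form a discrete evolute of the polygon (see \cite{AFITT}). The following lemma is a polygonal form of the Heintze-Karcher inequality $\int ds/k\geq2A$ (see \cite{Ros}).

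\begin{lemma}
\label{lem:HK}
For a strictly convex $n$-gon numbered counterclockwise,
\[
S:=\sum_i(z_{i+1}-z_{i-1})\times O_i\geq0,
\]
with equality if and only if the vertices lie on a circle.
\end{lemma}
\begin{pf}
The sum does not depend on the choice of origin. It therefore vanishes for polygons inscribed in a circle, and in particular for triangles. We use induction on $n$.

Let $n\geq4$, and let $a,b,v,c,d$ be consecutive vertices, with $a=d$ if $n=4$. Let $S'$ be the sum for the polygon with $v$ deleted. Write $O_{xyz}$ for the circumcenter of $x,y,z$, and put the origin at $O_{bvc}$. Then
\[
S-S'=\big[(v-a)\times O_{abv}-(c-a)\times O_{abc}\big]+\big[(d-v)\times O_{vcd}-(d-b)\times O_{bcd}\big].
\]
For $x\in\{v,c\}$ we have $|x|=|b|$, so $O_{abx}=\mu j(x-b)$ with $\mu$ real. Equidistance from $a$ and $b$ gives $|a|^2-|b|^2=2\mu\,(x-b)\times(a-b)$. Hence
\[
(x-a)\times O_{abx}=\mu\langle x-a,x-b\rangle=\tfrac12(|a|^2-|b|^2)\cot\angle axb .
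\]
The first bracket thus equals $\frac12(|a|^2-|b|^2)(\cot\angle avb-\cot\angle acb)$.

Since $abvc$ is a convex quadrilateral, the following statements are equivalent: $a$ lies outside the circle $bvc$; $\angle cab+\angle bvc<\pi$; $v$ lies outside the circle $abc$; $\angle avb<\angle acb$. The corresponding cases of equality are equivalent as well. The first bracket is therefore nonnegative, and it vanishes only if $a,b,v,c$ lie on a circle. The second bracket is nonnegative by reflection.

It follows that $S\geq S'\geq0$. If $S=0$, then, since $v$ was arbitrary, every four consecutive vertices lie on a circle, and so all the vertices do.
\end{pf}

We use the classical fact that, if each of $n$ positive numbers is less than the sum of the others, there is exactly one convex polygon inscribed in a circle that has these side lengths in the given order, up to congruence \cite{Pinelis}.

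\begin{theorem}
Let a strictly convex $n$-gon evolve according to \eqref{eq:expand}. The solution exists and is strictly convex for all $t\geq0$, and $\ell_i(t)=\ex^t\ell_i(0)$. Its angles converge to those of the convex polygon inscribed in a circle with sides $\ell_1(0),\ldots,\ell_n(0)$. In particular, a strictly convex equilateral polygon becomes regular.
\end{theorem}
\begin{pf}
Replace $z_i$ by $\ex^{-t}z_i$. The equation becomes $\dot z_i=-O_i$. While the polygon is strictly convex, \eqref{eq:centers} and Lemma \ref{lem:HK} give
\[
\dot\ell_i=0,\qquad \dot\phi_i=\tfrac12(\cot a_i-\cot b_i),\qquad \dot A=\tfrac12S\geq0 .
\]
The polygon lies in a sector of angle $\pi-\theta_i$ and radius $L/2$ with apex $z_i$. Since $A$ does not decrease, $\theta_i$ stays bounded away from $\pi$. There is thus a constant $R_*$, depending on the initial polygon, such that $R_i>R_*$ implies $\theta_i<\pi/2$.

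Suppose that $R_i$ is the largest of the radii and exceeds $R_*$. Then $a_i$ and $b_{i-1}$ are acute. By \eqref{eq:ab}, $\sin b_i\geq\sin a_i$ and $\sin a_{i-1}\geq\sin b_{i-1}$. Hence $b_i\geq a_i$ and $a_{i-1}\geq b_{i-1}$, and so $\dot\theta_i=\dot\phi_i-\dot\phi_{i-1}\geq0$. Because
\[
\theta_i=\arcsin\frac{\ell_{i-1}}{2R_i}+\arcsin\frac{\ell_i}{2R_i},
\]
we obtain $\dot R_i\leq0$. The radii therefore stay bounded, and $\theta_i\geq m_i/R_i$ stays bounded away from zero.

The angles satisfy an autonomous system and remain in a compact subset of $(0,\pi)^n$. The solution thus exists and is strictly convex for all time. By LaSalle's invariance principle, applied to $-A$, every limiting shape has $S=0$. By Lemma \ref{lem:HK} and the uniqueness quoted above, there is only one such shape.
\end{pf}

\section{Limitations of the Menger-Melnikov scheme}
Theorem \ref{thm:main} becomes false if \eqref{eq:mesh} is replaced by $h\leq Cr$ with a large constant $C$. To see this, take an integer $N\geq2$ and a small $\delta>0$. Consider the U-shaped polygon with consecutive vertices
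\[
(2,0),(2,1),\ldots,(2,N),\ (1,N),\ldots,(1,1),\ (1,\delta),\ (0,\delta),
\]
followed by their mirror images in the vertical axis in reverse order, with $(0,\delta)$ counted once. Its base is the single side from $(-2,0)$ to $(2,0)$. The polygon is simple and $\delta$-thick, and $h=4$.

Initially the vertex $(0,\delta)$ is at rest, while both ends of the base have vertical velocity $2/17$. The distances within consecutive triples of vertices lie between $1/2$ and $5$. For a short time, then, all accelerations are bounded independently of $N$ and $\delta$. By symmetry, the height of the middle vertex above the base is $\delta-2t/17+O(t^2)$. For a fixed small $\delta$ this height reaches zero, and the polygon ceases to be simple. Since $N$ is arbitrary, this happens with $h/r$ fixed and $L/r$ as large as we please.

There are three further limitations. First, the limiting polygon is inscribed in a circle but need not be regular, since every inscribed polygon shrinks without changing its shape. Second, as noted in \cite{SBF}, the speeds become unbounded at the time of rendezvous. Third, the value of $\varepsilon$ produced by the proof is far too small to serve as a design rule.

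\section{Conclusion}
Under the sampling condition \eqref{eq:mesh}, robots that sense only their two neighbors reproduce the Gage-Hamilton-Grayson Theorem: their polygon stays simple, becomes convex, and shrinks to a circular point. The inverse of the same curvature deploys every strictly convex formation toward a circular shape.

We do not know whether the logarithm in \eqref{eq:mesh} can be removed. It enters only in Step 4 of Lemma \ref{lem:chord}, where an integral bound is converted into a pointwise one. Other questions for future work are the limiting shape of coarsely sampled polygons under \eqref{eq:mm}, and the construction of an expanding flow for formations that are not convex.

\end{document}
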